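# On-Policy Concurrent Learning with Persistent Exploration: A Sharp Bound on the Oscillation of Minimax-SARSA

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimax-SARSA converges in zero-sum self-play when exploration dies out. For a single agent this restriction is unnecessary, since tabular SARSA also converges under $\epsilon$-greedy exploration with $\epsilon$ fixed. We show that in games with simultaneous moves the restriction cannot be removed, and we determine exactly how much can be lost. Consider tabular $\epsilon$-minimax self-play with discount factor $\gamma$, returns and initial values in $[0,1]$, and Robbins–Monro learning rates. We prove that the asymptotic oscillation of every action value is at most

$$D=\frac{\gamma\epsilon(1-\epsilon)}{1-\gamma+\gamma\epsilon(1-\epsilon)}.$$

For all $\gamma,\epsilon\in(0,1)$ we construct games that come arbitrarily close to this bound with probability 1. The construction works for every initial table and tie-breaking rule, provided the rates are also nonincreasing and at least of order $1/t$. The same constant gives a computational threshold. For fixed rational $\gamma,\epsilon\in(0,1)$, the fixed points of the algorithm can be located in polynomial time to within any constant distance above $D/2$. Locating one to within any constant distance below $D/2$ is PPAD-hard.

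## 1 Introduction

An on-policy learner evaluates the behavior that it actually follows, exploration included. For tabular SARSA with a single agent, [Singh *et al.* 2000] proved two convergence theorems. The first assumes that the policy becomes greedy in the limit. The second allows persistent rank-based exploration, such as $\epsilon$-greedy with a constant $\epsilon$.

Banerjee, Sen and Peng (2004) carried the first theorem over to zero-sum Markov games. Their minimax-SARSA algorithm converges if the learner is minimax in the limit with infinite exploration (MLIE) and the opponent is greedy in the limit. Their experiments, however, keep the exploration probability at 0.2, following [Littman 1994]. This raises the question of whether the second theorem carries over too.

We show that it does not, for any $\gamma,\epsilon\in(0,1)$. Three states and at most two actions per agent suffice for almost sure nonconvergence under the usual polynomial learning rates. With larger games we obtain the exact worst-case oscillation $D$. At $\epsilon=0.2$ and $\gamma=0.9$, this is 59% of the range of returns. The policy is affected as well: it can alternate forever between being optimal and conceding almost $D$ to a best response. The rates may differ in order of magnitude between table entries, so separating time scales, a known remedy for cycling [Leslie and Collins 2003], does not help. We also show that $D/2$ is the threshold between polynomial time and PPAD-hardness for locating a fixed point.

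The closest negative results that we know of need an ingredient that is absent here.

- SARSA can chatter under function approximation [Gordon 1996, Gopalan and Thoppe 2022], where the guarantees are of convergence to a region [Gordon 2000, Zhang *et al.* 2023].
- Boltzmann exploration can give tabular SARSA several fixed points [Asadi and Littman 2017].
- Monte Carlo control can fail under nonuniform exploring starts [Oliviers and Vinnicombe 2026].
- In general-sum games, value iteration can cycle [Zinkevich *et al.* 2005] and stationary equilibria are PPAD-hard [Daskalakis *et al.* 2023, Farina *et al.* 2026].

Our setting has lookup tables, one-step backups, uniform exploration and zero-sum payoffs. Convergent self-play methods for such games, for example [Sayin *et al.* 2021, Cai *et al.* 2023], use different policy updates and do not settle the question.

Section 2 gives the definitions. Section 3 proves the upper bound, and section 4 constructs games that match it. Section 5 establishes the computational threshold, and section 6 concludes.

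## 2 Minimax-SARSA in self-play

**Definition 1** *A zero-sum Markov game has a finite set $S$ of states, finite action sets for two agents at each state, and a discount factor $\gamma\in(0,1)$. An entry is a triple $x=(s,a,o)$ of a state, an action of the maximizing learner, and an action of the minimizing opponent. The set of entries is $X$. Each entry has a lottery $\Lambda_x$, which is a finitely supported distribution of a reward $r$ and a successor $s'\in S\cup\{\mathrm{end}\}$. After "end", a new episode begins at a fixed start state.*

We normalize returns to $[0,1]$ by requiring $r\in[0,1-\gamma]$ when $s'\in S$, and $r\in[0,1]$ when $s'=\mathrm{end}$. Games that never end are included. For a lottery $\Lambda$ and a function $f$ on $S$, put

$$\Lambda[f]=E\{r+\gamma f(s')\},\qquad f(\mathrm{end})=0.$$

If $f$ takes values in $[0,1]$, then $\Lambda[f]\in[0,1]$. We write $\mathrm{Go}(s)$ for the lottery that moves to $s$ with reward 0, and $\mathrm{End}(c)$ for the lottery that ends the episode with reward $c$. A convex combination of lotteries denotes their mixture.

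For a matrix $M$, let $\mathrm{val}\,M$ be its minimax value, $\mathrm{avg}\,M$ the average of its cells, and $\mathrm{Eq}(M)$ its set of pairs of optimal strategies. For a strategy $\pi$, let $\pi^\epsilon=(1-\epsilon)\pi+\epsilon u$, where $u$ is uniform. The *on-policy values* of $M$ form the set

$$F(M)=\{(\pi^\epsilon)^TM\sigma^\epsilon:(\pi,\sigma)\in \mathrm{Eq}(M)\}.$$

The correspondence $\mathrm{Eq}$ has nonempty compact convex values and a closed graph. Hence $F(M)$ is a nonempty compact interval, and $F$ has a closed graph.

In self-play the opponent's table is the negative of the learner's, so one table describes both agents. Let $Q_0\in[0,1]^X$, and let $\epsilon_t\to\epsilon$ be a deterministic sequence of exploration probabilities. At time $t$ the current entry is $x_t$. The agents hold strategies $(\pi_t(s),\sigma_t(s))\in\mathrm{Eq}(Q_t(s))$, where $Q_t(s)$ is the matrix at state $s$. Ties may be broken by any randomized, history-dependent rule.

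A reward $r_t$ and a successor are drawn from $\Lambda_{x_t}$. At the next state the agents draw their actions independently from $\pi_t^{\epsilon_t}$ and $\sigma_t^{\epsilon_t}$, which gives $x_{t+1}$. Only the entry $x_t$ is updated:

$$Q_{t+1}(x_t)=(1-\alpha_t(x_t))Q_t(x_t)+\alpha_t(x_t)Y_t. \tag{1}$$

Here $Y_t=r_t$ if the episode ended, and $Y_t=r_t+\gamma Q_t(x_{t+1})$ otherwise. All tables stay in $[0,1]^X$.

Let $P_t$ be the $\sigma$-field of the history, including $x_t$, $\pi_t$, $\sigma_t$ and the rates $\alpha_t(x)\in[0,1]$ of all entries. Define

$$f_t(s)=(\pi_t(s)^{\epsilon_t})^TQ_t(s)\,\sigma_t(s)^{\epsilon_t},\qquad \xi_t=Y_t-\Lambda_{x_t}[f_t].$$

Then $|\xi_t|\le1$ and $E\{\xi_t|P_t\}=0$.

**Definition 2** *The rates are Robbins–Monro if, with probability 1 (w.p.1), every entry $x$ satisfies*

$$\sum_{t:x_t=x}\alpha_t(x)=\infty,\qquad \sum_{t:x_t=x}\alpha_t(x)^2<\infty.$$

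*They are regular if, in addition, w.p.1 each $\alpha_t(x)$ is nonincreasing in $t$ and $\liminf_t t\alpha_t(x)>0$.*

For example, take $\alpha_t(x)=c_x(1+n)^{-\omega_x}$ with $c_x\in(0,1]$ and $\omega_x\in(1/2,1]$, where $n$ is either $t$ or the number of earlier visits to $x$. These rates are regular whenever each entry is visited with positive lower frequency, as it is in the games of section 4.

**Definition 3** *A table $Q\in[0,1]^X$ is a $\delta$-fixed point if, for every $x$, there is a function $f$ with $f(s)\in F(Q(s))$ for all $s$ and $|Q(x)-\Lambda_x[f]|\le\delta$. A fixed point is a $0$-fixed point.*

We allow $f$ to depend on $x$ because different entries may see ties broken in different proportions. Lemma 2 below shows that under Robbins–Monro rates, w.p.1, the limit of (1) is a fixed point whenever it exists.

Throughout the paper,

$$\kappa=\epsilon(1-\epsilon),\qquad D=\frac{\gamma\kappa}{1-\gamma+\gamma\kappa}.$$

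## 3 Convergence to a region

We start with a standard fact of stochastic approximation.

**Lemma 1** *Under Robbins–Monro rates, w.p.1 the following holds for every $x$. The series $\sum_{t:x_t=x}\alpha_t(x)\xi_t$ converges, and*

$$\liminf_{t:x_t=x}\Lambda_x[f_t]\le\liminf_tQ_t(x)\le\limsup_tQ_t(x)\le\limsup_{t:x_t=x}\Lambda_x[f_t].$$

**Proof:** The series is a martingale whose conditional variances have a finite sum, so it converges. Index the visits to $x$ by $k$, and write (1) as $q_{k+1}=(1-a_k)q_k+a_k(b_k+\xi_k)$, where $b_k$ is the expected target. The tails $e_k=\sum_{n\ge k}a_n\xi_n$ tend to 0, and

$$q_{k+1}+e_{k+1}=(1-a_k)(q_k+e_k)+a_k(b_k+e_k).$$

The inequalities follow because $\sum a_k=\infty$. [Q.E.D.]

The next definition lets us treat fixed points and oscillating runs together.

**Definition 4** *A $\delta$-enclosure consists of nonempty compact intervals $I(x)\subseteq[0,1]$ for $x\in X$, and $J(s)=[J^-(s),J^+(s)]$ for $s\in S$, such that*

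1. *$I(x)\subseteq[\Lambda_x[J^-]-\delta,\ \Lambda_x[J^+]+\delta]$ for every $x$;*
2. *each endpoint of $J(s)$ lies in $F(M)$ for some matrix $M$ with $M(a,o)\in I(s,a,o)$ for all $a,o$.*

A $\delta$-fixed point gives a $\delta$-enclosure with $I(x)=\{Q(x)\}$ and $J(s)=F(Q(s))$.

**Lemma 2** *Consider a run on which the conclusions of Lemma 1 hold. Let $\mathcal T$ be an infinite set of times that omits only times at which $\Lambda_{x_t}$ surely ends the episode. Then*

$$I(x)=[\liminf_tQ_t(x),\ \limsup_tQ_t(x)],\qquad J(s)=[\liminf_{t\in\mathcal T}f_t(s),\ \limsup_{t\in\mathcal T}f_t(s)]$$

*form a $0$-enclosure. In particular, if $Q_t$ converges, its limit is a fixed point.*

**Proof:** Condition 1 follows from Lemma 1, since either all visits to $x$ lie in $\mathcal T$ or $\Lambda_x[f]$ does not depend on $f$. For condition 2, take times along which $f_t(s)$ tends to the given endpoint. Pass to a subsequence along which $Q_t(s)$, $\pi_t(s)$ and $\sigma_t(s)$ converge, and use the closed graph of $\mathrm{Eq}$. If $Q_t\to Q$, then $J(s)\subseteq F(Q(s))$, which gives the last claim. [Q.E.D.]

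Now define

$$G(M)=(1-\epsilon)\,\mathrm{val}\,M+\epsilon^2\,\mathrm{avg}\,M.$$

This function is monotone, and adding $c$ to every cell adds $(1-\kappa)c$ to it. Therefore the map

$$Q\longmapsto\big(\Lambda_x[G(Q(\cdot))]\big)_{x\in X} \tag{2}$$

is a max-norm contraction with modulus at most $\gamma(1-\kappa)$. It preserves $[0,1]^X$. Let $Q^\circ$ be the unique table that it leaves unchanged.

**Theorem 1** *Let $\epsilon\in[0,1]$. Every fixed point $Q$ satisfies $Q^\circ\le Q\le Q^\circ+D$. Under Robbins–Monro rates, w.p.1 every entry satisfies*

$$Q^\circ(x)\le\liminf_tQ_t(x)\le\limsup_tQ_t(x)\le Q^\circ(x)+D.$$

**Proof:** Let $M$ have cells in $[0,1]$, let $v=\mathrm{val}\,M$, and let $(\pi,\sigma)\in\mathrm{Eq}(M)$. Expanding the product gives

$$(\pi^\epsilon)^TM\sigma^\epsilon=G(M)+\kappa\,(\pi^TMu+u^TM\sigma-v).$$

By optimality, $u^TM\sigma\le v\le\pi^TMu$. So the last parenthesis lies between $u^TM\sigma$ and $\pi^TMu$, and hence in $[0,1]$. Thus $F(M)\subseteq[G(M),G(M)+\kappa]$.

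Take any $0$-enclosure, and let $d\ge0$ be least such that $\max I(x)\le Q^\circ(x)+d$ for all $x$. Condition 2 gives

$$J^+(s)\le G(Q^\circ(s))+(1-\kappa)d+\kappa.$$

Condition 1 then gives $d\le\gamma((1-\kappa)d+\kappa)$, that is, $d\le D$.

Likewise, let $d'\ge0$ be least such that $\min I(x)\ge Q^\circ(x)-d'$ for all $x$. Then $d'\le\gamma(1-\kappa)d'$, so $d'=0$. Apply these bounds to the enclosure of a fixed point and to that of Lemma 2. [Q.E.D.]

When $\epsilon=0$, we have $D=0$ and $Q^\circ$ is the minimax action-value function. This recovers the self-play case of Theorem 1 of [Banerjee *et al.* 2004].

## 4 Oscillation across the whole region

The minimax value of a matrix is continuous, but its on-policy value is not. Consider

$$\begin{pmatrix}1/2+\Delta&1\\ 1/2&3/4\end{pmatrix}. \tag{3}$$

For small $\Delta$ the opponent prefers the first column, and the learner chooses its row by the sign of $\Delta$. That choice ignores the second column, yet the exploring opponent sometimes plays it. As a result, the on-policy value jumps by $\kappa/8$ at $\Delta=0$.

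We first build a comparator that accumulates jumps of this kind into a swing of nearly $D$. We then connect it to a state that acts as a latch. The design is that of the classical relaxation oscillator: local positive feedback inside a stronger negative feedback loop. From now on $\epsilon\in(0,1)$.

### 4.1 A comparator

Fix integers $m\ge2$ and $L\ge1$, a margin $\mu\in(0,1]$, and an accuracy $\tau\in(0,1]$. Put $\theta_i=\tau(\mu/8)^i$.

Given two input lotteries $\Lambda$ and $\Lambda'$, the *comparator* has states $g_1,\dots,g_L$, each with $m$ actions per agent. Let $N_i=\mathrm{Go}(g_{i+1})$ for $i<L$, and $N_L=\mathrm{End}(0)$. The lotteries at $g_i$ are as follows.

| | $o=1$ | $o\ge2$ |
|---|---|---|
| $a=1$ | $(1-2\theta_i)N_i+\theta_i\Lambda+\theta_i\mathrm{End}(0)$ | $\mathrm{End}(1)$ |
| $a\ge2$ | $(1-2\theta_i)N_i+\theta_i\Lambda'+\theta_i\mathrm{End}(0)$ | $(1-2\theta_i)N_i+2\theta_i\mathrm{End}(1)$ |

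Call the cells with $a=1$ and $o\ge2$ *winning*. Suppose the opponent intends column 1. After exploration, a winning cell is played with probability

$$h_{\rm hi}=\Big(1-\epsilon+\frac\epsilon m\Big)\epsilon\Big(1-\frac1m\Big)\qquad\text{or}\qquad h_{\rm lo}=\frac{\epsilon^2}{m}\Big(1-\frac1m\Big),$$

according as the learner intends row 1 with probability 1 or with probability 0.

For $h\in[0,1]$ define

$$v_{L+1}(h)=0,\qquad v_i(h)=h+(1-h)\gamma v_{i+1}(h).$$

By backward induction, for $i\le L$ the number $v_i(h)$ lies in $[0,1]$ and is strictly increasing in $h$. Set $w_{\rm hi}=\gamma v_1(h_{\rm hi})$ and $w_{\rm lo}=\gamma v_1(h_{\rm lo})$, so that $w_{\rm lo}<w_{\rm hi}$. Since $v_1(h)=h\sum_{n=0}^{L-1}(\gamma(1-h))^n$, we have

$$w_{\rm lo}\to0\ \text{ and }\ w_{\rm hi}\to D\quad\text{as }m,L\to\infty. \tag{4}$$

For $m=2$ and $L=1$, we have $w_{\rm hi}-w_{\rm lo}=\gamma\kappa/2$.

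**Lemma 3** *Consider a game containing the comparator and an entry $x$ with lottery $\mathrm{Go}(g_1)$. In any $\delta$-enclosure with $\delta\le\theta_{L+1}$:*

1. *if $\Lambda[J^-]\ge\Lambda'[J^+]+\mu$, then $I(x)\subseteq[w_{\rm hi}-\tau,w_{\rm hi}+\tau]$;*
2. *if $\Lambda'[J^-]\ge\Lambda[J^+]+\mu$, then $I(x)\subseteq[w_{\rm lo}-\tau,w_{\rm lo}+\tau]$.*

**Proof:** Let $h=h_{\rm hi}$ in the first case and $h=h_{\rm lo}$ in the second. Write $v_i=v_i(h)$ and $e_i=3\sum_{n=i}^L\theta_n$. For $0\le i\le L$,

$$e_{i+1}+\delta\le3\sum_{n>i}\theta_n\le\tfrac37\,\theta_i\mu. \tag{5}$$

With the convention $J(g_{L+1})=\{0\}$, we show by backward induction that $J(g_i)\subseteq[v_i-e_i,v_i+e_i]$.

Let $M$ be any matrix with $M(a,o)\in I(g_i,a,o)$. Its winning cells are within $\delta$ of 1. By the induction hypothesis, every other cell is within $e_{i+1}+\delta$ of a number

$$(1-2\theta_i)\gamma v_{i+1}+\theta_ic. \tag{6}$$

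Here $c\in[\Lambda[J^-],\Lambda[J^+]]$ for the cell $(1,1)$, and $c\in[\Lambda'[J^-],\Lambda'[J^+]]$ for the other cells of column 1. Both intervals lie in $[0,1]$. For $a,o\ge2$ we have $c=2$.

A winning cell is at least the number (6) with $c=2$, less $\delta$. Hence, by (5), column 1 is strictly smaller than every other column in every row. It is therefore the opponent's only optimal strategy, and the learner's optimal strategies are supported on the largest cells of column 1.

By (5) and the margin $\mu$, the cell $(1,1)$ is strictly the largest in its column in the first case, and strictly the smallest in the second. So for every pair in $\mathrm{Eq}(M)$, the winning cells have total probability $h$ after exploration.

By (6), all other cells are within $2\theta_i+e_{i+1}+\delta\le e_i$ of $\gamma v_{i+1}$. Thus $F(M)\subseteq[v_i-e_i,v_i+e_i]$, and condition 2 of Definition 4 completes the induction. Finally, every point of $I(x)$ is within $e_1+\delta\le\tau$ of $\gamma v_1$. [Q.E.D.]

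### 4.2 The game

Given $m$ and $L$, choose numbers

$$w_{\rm lo}<y_{\rm lo}<b<y_{\rm hi}<w_{\rm hi},$$

and then $\tau>0$ with $w_{\rm lo}+\tau<y_{\rm lo}$ and $y_{\rm hi}<w_{\rm hi}-\tau$. Put

$$C=\frac12+\frac{3\epsilon}{16},\qquad j=\frac\kappa{16},\qquad \varphi(y)=(1-\epsilon)\max(y,b)+\epsilon\,\frac{y+b}2.$$

The numbers $C\pm j$ are the one-sided limits of the on-policy value of (3) at $\Delta=0$. The function $\varphi:[0,1]\to[0,1]$ is continuous and strictly increasing.

Choose $p,q>0$ with $p+q=1/4$ and $2pj=q(\varphi(y_{\rm hi})-\varphi(y_{\rm lo}))$. Define $p_1$ by the equivalent equations

$$p_1+\gamma p(C+j)+\gamma q\varphi(y_{\rm lo})=\tfrac12=p_1+\gamma p(C-j)+\gamma q\varphi(y_{\rm hi}), \tag{7}$$

and set $p_0=3/4-p_1$. Both $p_0$ and $p_1$ lie in $[1/4,1/2]$.

The game has $L+2$ states.

- At the start state $z$ the opponent has one action and the learner has two. The action *safe* has lottery $\mathrm{End}(b)$, and the action *risk* has lottery $\mathrm{Go}(g_1)$.
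- The states $g_1,\dots,g_L$ form a comparator with inputs $\Lambda=\mathrm{End}(\gamma C)$ and $\Lambda'=\mathrm{Go}(\ell)$, margin $\mu=\gamma j$, and accuracy $\tau$.
- The latch state $\ell$ has the following lotteries.

| | $o=1$ | $o=2$ |
|---|---|---|
| $a=1$ | $p\,\mathrm{Go}(\ell)+q\,\mathrm{Go}(z)+p_1\mathrm{End}(1)+p_0\mathrm{End}(0)$ | $\mathrm{End}(1)$ |
| $a=2$ | $\mathrm{End}(1/2)$ | $\mathrm{End}(3/4)$ |

Every entry is visited often. From some deterministic time $t_0$ on, each joint action has probability at least $(\epsilon/2m)^2$. From any entry the episode can end within two steps, and every state is reachable from $z$. So, whatever the history, any given entry is visited within a bounded number of steps with probability bounded below. Azuma's inequality, applied to blocks of steps, gives constants $\nu,c_1,c_2>0$ such that

$$\Pr\{x\text{ is visited fewer than }\nu k\text{ times in }[T,T+k)\mid P_T\}\le c_1e^{-c_2k} \tag{8}$$

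for all $x$, all $k$ and all $T\ge t_0$. By the Borel–Cantelli lemma, every entry has positive lower frequency w.p.1.

Assume now that the rates are regular. Write $x^*=(\ell,1,1)$ and $x'=(\ell,2,1)$, and define

$$y_t=Q_t(z,\mathit{risk}),\qquad \Delta_t=Q_t(x^*)-Q_t(x'),\qquad d_t=\Lambda_{x^*}[f_t]-Q_t(x^*).$$

A visit to $x^*$ changes $Q_t(x^*)$ by $\alpha_t(x^*)(d_t+\xi_t)$. Let $\mathcal T=\{t:x_t\ne x'\}$.

An entry with lottery $\mathrm{End}(c)$ converges monotonically to $c$, so $f_t(z)=\varphi(y_t)+o(1)$. By Lemma 1, $\limsup Q_t(x^*)\le1-p_0\le3/4$. Hence the opponent's only optimal strategy at $\ell$ is eventually column 1. Evaluating (3) gives

$$f_t(\ell)=\begin{cases}C+j+(1-\epsilon/2)^2\Delta_t+o(1)&\text{if }\Delta_t>0,\\ C-j+(\epsilon/2)(1-\epsilon/2)\Delta_t+o(1)&\text{if }\Delta_t<0.\end{cases} \tag{9}$$

Combining this with (7), there are constants $k_+,k_-\in(0,1)$ such that

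$$d_t=\begin{cases}\gamma q(\varphi(y_t)-\varphi(y_{\rm lo}))-k_+\Delta_t+o(1)&\text{if }\Delta_t>0,\\ \gamma q(\varphi(y_t)-\varphi(y_{\rm hi}))-k_-\Delta_t+o(1)&\text{if }\Delta_t<0.\end{cases} \tag{10}$$

### 4.3 The latch

A discontinuity alone does not prevent convergence, because the learner might switch rows ever more rapidly and average out the jump. The next lemma rules this out when the drift points away from the tie. Its proof has the seed, grow and lock-in pattern that [Oliviers and Vinnicombe 2026] use to prove convergence of a Monte Carlo method. Here summation by parts lets us handle rates that drop abruptly.

**Lemma 4** *Under regular rates, w.p.1 the following holds for each sign $\chi\in\{+1,-1\}$ and every $c\in(0,1/8]$. Suppose that*

1. *$\chi\Delta_t\ge0$ for infinitely many $t\in\mathcal T$, and*
2. *for all large $t$, $0<\chi\Delta_t<c$ implies $\chi d_t\ge c$.*

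*Then $\chi\Delta_t>0$ for all large $t$.*

**Proof:** Hypothesis 2 persists when $c$ is decreased, so it suffices to treat a fixed rational $c$. We take $\chi=+1$. For the other sign, negate $\Delta_t,d_t,\xi_t$ and exchange the rewards 0 and 1 in the argument. Write $a_t=\alpha_t(x^*)$. These numbers are positive and nonincreasing, and they tend to 0.

*Step 1: the entry $x'$ moves slowly.* Let $t_k$ be its $k$th visit. The increments $\alpha_{t_k}(x')|Q_{t_k}(x')-1/2|$ are nonincreasing and summable, so they are $o(1/k)$. Also $t_k=O(k)$ by (8), and $\liminf ta_t>0$. Therefore

$$|Q_{t+1}(x')-Q_t(x')|=o(a_t). \tag{11}$$

*Step 2: a favorable event.* We may assume $\nu\le1$ in (8). Put $\beta=c\nu/3$ and

$$W(T,n)=\sum_{t=T}^{n-1}\big[\mathbf 1\{x_t=x^*\}(c+\xi_t)-\beta\big].$$

Apply (8) to the number of visits, and Azuma's inequality to $\sum\mathbf 1\{x_t=x^*\}\xi_t$. It follows that $\Pr\{W(T,T+k)\le0\mid P_T\}$ is exponentially small in $k$, uniformly in $T\ge t_0$ and in the history. Each summand is at least $-2$, so $W(T,T+k)\le-K/4$ requires $k\ge K/8$. A union bound therefore gives a constant integer $K\ge1$ with

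$$\Pr\{W(T,n)>-K/4\text{ for all }n\ge T\mid P_T\}\ge\tfrac12\qquad(T\ge t_0). \tag{12}$$

Suppose $T\ge t_0$ and $x_T\ne x'$. There is a continuation of play, of bounded length and with probability at least a constant $c_3>0$, in which $x'$ is never updated and $x^*$ is updated exactly $K$ times, always with target 1. To obtain it, first end the current episode without a further visit to $\ell$, with reward 1 if $x_T=x^*$. Then repeat as often as needed the episode $z\to g_1\to\ell$ that plays $x^*$ and ends with reward 1.

Let this continuation occupy the times $[T,T')$, where $T'$ is determined by $T$ and $x_T$. Let $E_T$ be the event that it occurs and that $W(T',n)>-K/4$ for all $n\ge T'$. By (12), $\Pr\{E_T|P_T\}\ge c_3/2$ whenever $x_T\ne x'$.

Let $U_T=\{x_T\ne x',\ \Delta_T\ge0\}$, and for $N\ge t_0$ let $V_N=\bigcup_{T\ge N}(U_T\cap E_T)$. Under hypothesis 1, $\Pr\{V_N|P_T\}\ge c_3/2$ for infinitely many $T$. By Lévy's zero-one law these conditional probabilities converge to the indicator of $V_N$. So, outside a null set, hypothesis 1 implies that $U_T\cap E_T$ occurs for arbitrarily large $T$.

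*Step 3: the sign never changes again.* Fix such a run that also satisfies hypothesis 2. Choose $T$ for which $U_T\cap E_T$ occurs, so large that the following hold from time $T$ on:

- the implication in hypothesis 2;
- $a_t\le c/4$ and $|Q_t(x')-1/2|\le c/4$;
- $|Q_{t+1}(x')-Q_t(x')|\le\beta a_t$, which is possible by (11);
- the sum of $a_t\mathbf 1\{x_t=x^*\}\xi_t$ over any interval is at most $c/4$ in absolute value, which is possible by Lemma 1.

Note that $\Delta_t$ is nondecreasing on $[T,T']$. Suppose that there is a first time $n\ge T'$ with $\Delta_n\le0$.

**Case 1:** $\Delta_t<c$ for all $T\le t<n$. Put $\zeta_t=(\Delta_{t+1}-\Delta_t)/a_t$. At each of the $K$ forced updates, $Q_t(x^*)$ is within $1/4$ of $1/2$, so $\zeta_t\ge1/4$. At the other times in $[T,T')$ we have $\zeta_t=0$. For $T'\le t<n$, hypothesis 2 gives

$$\zeta_t\ge\mathbf 1\{x_t=x^*\}(c+\xi_t)-\beta.$$

Since $E_T$ occurs, the sums $Z_k=\sum_{t=T}^{k-1}\zeta_t$ are nonnegative for $k\le n$, and $Z_n>0$. Summation by parts yields

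$$\Delta_n-\Delta_T=a_{n-1}Z_n+\sum_{k=T+1}^{n-1}(a_{k-1}-a_k)Z_k>0.$$

This contradicts $\Delta_n\le0\le\Delta_T$.

**Case 2:** there is a last $k\in[T,n)$ with $\Delta_k\ge c$. Then $\Delta_{k+1}<\Delta_k$, so $k\ge T'$. For $k<t<n$ we have $0<\Delta_t<c$, and hence $d_t>0$. Between times $k$ and $n$, only three things can lower $\Delta$: the step at time $k$, the later noise at $x^*$, and the later monotone movement of $Q_t(x')$. Each contributes at most $c/4$. So $\Delta_n\ge c/4$, again a contradiction. [Q.E.D.]

### 4.4 The lower bound

**Theorem 2** *Let $\gamma,\epsilon\in(0,1)$ and $\eta>0$. There is a zero-sum Markov game, with rewards only at the ends of episodes, that has the following property. For every $Q_0\in[0,1]^X$, every tie-breaking rule, every deterministic sequence $\epsilon_t\to\epsilon$ and all regular rates, w.p.1:*

1. *a fixed entry $x$ at the start state satisfies $\limsup_tQ_t(x)-\liminf_tQ_t(x)\ge D-\eta$;*
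2. *from the start state, the learned policy $\pi_t$ guarantees the value of the game for infinitely many $t$, and its guarantee falls short of that value by at least $D-\eta$ for infinitely many $t$.*

*With $\gamma\kappa/2$ in place of $D$, three states and at most two actions per agent suffice.*

**Proof:** Use the game of section 4.2. By (4), we can choose its parameters so that $b-y_{\rm lo}\ge D-\eta$. For the last assertion, take $m=2$, $L=1$ and $b-y_{\rm lo}\ge\gamma\kappa/2-\eta$. Form the enclosure of Lemma 2 with $\mathcal T=\{t:x_t\ne x'\}$.

We first show that each of the following cases is impossible.

**Case 1:** $\Delta_t>0$ for all large $t\in\mathcal T$. By (9), $J^-(\ell)\ge C+j$. Thus $\Lambda'[J^-]\ge\Lambda[J^+]+\mu$, and Lemma 3 gives $\limsup y_t\le w_{\rm lo}+\tau<y_{\rm lo}$. By (10), $d_t$ is below a negative constant at all late visits to $x^*$. The rates at these visits have infinite sum, and the noise series converges. Hence $Q_t(x^*)\to-\infty$, although $Q_t(x^*)\in[0,1]$.

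**Case 2:** $\Delta_t<0$ for all large $t\in\mathcal T$. Now $J^+(\ell)\le C-j$, and Lemma 3 gives $\liminf y_t\ge w_{\rm hi}-\tau>y_{\rm hi}$. By (10), $d_t$ is above a positive constant at all late visits to $x^*$. Hence $Q_t(x^*)\to+\infty$, which is also impossible.

Since both cases fail, hypothesis 1 of Lemma 4 holds for both signs.

If $\liminf y_t>y_{\rm lo}$, then (10) gives hypothesis 2 for $\chi=+1$ and some small $c$, and Lemma 4 puts us in Case 1. Similarly, if $\limsup y_t<y_{\rm hi}$, then Lemma 4 with $\chi=-1$ puts us in Case 2. We conclude that w.p.1

$$\liminf_ty_t\le y_{\rm lo}<b<y_{\rm hi}\le\limsup_ty_t. \tag{13}$$

This proves part 1.

Because $Q_t(z,\mathit{safe})\to b$, (13) shows that $\pi_t(z)$ is *safe* infinitely often and *risk* infinitely often. The action *safe* guarantees $b$. Suppose the learner takes *risk* against an opponent who always plays column 1. A positive reward is then possible only if one of the comparator's input lotteries is drawn. This has probability at most $\sum_{i=1}^L\theta_i\le\tau<y_{\rm lo}$. So *risk* guarantees less than $y_{\rm lo}$, and the value of the game at $z$ is $b$. This proves part 2. [Q.E.D.]

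Theorems 1 and 2 show that $D$ is exactly the worst-case asymptotic oscillation under regular rates. In particular, for such rates and an exploration schedule with limit $\epsilon$, the action values converge in every game if and only if $\epsilon\in\{0,1\}$. The lower bound also applies to the Nash-SARSA algorithm of [Banerjee *et al.* 2004] with the same exploration, since the two algorithms coincide in this setting.

## 5 The complexity of locating a fixed point

One might hope to reach the fixed points by some other procedure, such as averaging the iterates or planning with a known model. We now show that, in the worst case, the center of the region in Theorem 1 is essentially the best estimate available in polynomial time, unless all of PPAD is solvable in polynomial time.

**Definition 5** *An instance of Pure-Circuit is a finite set of nodes and a set of gates. Each gate involves three distinct nodes, and every node is an output of exactly one gate. A solution labels the nodes by $0$, $1$ or $\bot$ so that every gate is satisfied:*

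- *NOR, with inputs $u,v$ and output $w$: if both inputs are $0$, the output is $1$. If either input is $1$, the output is $0$.*
- *PURIFY, with input $u$ and outputs $v,w$: at least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.*

**Lemma 5** ([Deligkas *et al.* 2022], Theorem 2.1) *Pure-Circuit is PPAD-complete.*

This problem has been used for general-sum Markov games, for example in [Farina *et al.* 2026]. Our comparator implements its gates inside a zero-sum game. Below, games are given by explicit rational lotteries, and distances are in the max-norm.

**Theorem 3** *Fix rational $\gamma,\epsilon\in(0,1)$ and a constant $\rho\ge0$. Every game has a fixed point. Moreover:*

1. *If $\rho>D/2$, a table within distance $\rho$ of every fixed point can be computed in polynomial time.*
2. *If $\rho<D/2$, there is a constant $\delta>0$ such that finding a table within distance $\rho$ of some $\delta$-fixed point is PPAD-hard. This holds for games with a bounded number of actions and rewards only at the ends of episodes.*

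**Proof:** The correspondence

$$Q\longmapsto\prod_x\big[\Lambda_x[\min F(Q(\cdot))],\ \Lambda_x[\max F(Q(\cdot))]\big]$$

maps $[0,1]^X$ to itself. It has nonempty convex values and a closed graph, so Kakutani's theorem gives a fixed point.

For part 1, iterate the contraction (2) from the zero table. After a constant number of rounds, the result is within $\rho-D/2$ of $Q^\circ$. Each round solves one linear program per state. Add $D/2$ to every entry and apply Theorem 1.

For part 2, choose a rational $\tau>0$ with $2\tau<\min(D/2-\rho,\ D/16)$. By (4), choose $m$ and $L$ with $w_{\rm lo}\le\tau$ and $w_{\rm hi}\ge D-\tau$. Set $\mu=\gamma D/32$ and $\delta=\theta_{L+1}$. None of these constants depends on the circuit.

Let $\mathrm{Test}(\Lambda,\Lambda')$ denote a state with a single entry, which leads with reward 0 to the first state of its own comparator with inputs $\Lambda,\Lambda'$. Given a circuit, create one test for each node, and name it after the node:

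- For a NOR gate, $w=\mathrm{Test}\big(\mathrm{End}(\gamma D/4),\ \tfrac12\mathrm{Go}(u)+\tfrac12\mathrm{Go}(v)\big)$.
- For a PURIFY gate, $v=\mathrm{Test}\big(\mathrm{Go}(u),\mathrm{End}(3\gamma D/8)\big)$ and $w=\mathrm{Test}\big(\mathrm{Go}(u),\mathrm{End}(5\gamma D/8)\big)$.

For each node $v$, create two further tests for reading its label:

$$v^0=\mathrm{Test}\big(\mathrm{Go}(v),\mathrm{End}(3\gamma D/32)\big),\qquad v^1=\mathrm{Test}\big(\mathrm{Go}(v),\mathrm{End}(29\gamma D/32)\big).$$

Add a start state that moves to a uniformly random test. The construction takes polynomial time.

Let $Q$ be a $\delta$-fixed point, and let $\|\hat Q-Q\|\le\rho$. Write $Q(v)$ for the single entry of a test $v$. In the enclosure given by $Q$ we have $J(v)=\{Q(v)\}$, so the lottery $\mathrm{Go}(v)$ is worth exactly $\gamma Q(v)$.

Call a test *high* if its entry is at least $D-2\tau$, and *low* if its entry is at most $2\tau$. By Lemma 3, a test is high when its first input is worth at least $\gamma D/32$ more than its second. It is low when the second is worth at least that much more than the first. By the choice of $\tau$, we have $\hat Q>D/2$ at every high test and $\hat Q<D/2$ at every low test.

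Label a node $v$ by $0$ if $\hat Q(v^0)<D/2$, by $1$ if $\hat Q(v^1)>D/2$, and by $\bot$ if neither holds. We claim that

$$\begin{aligned}v\text{ is low}&\ \Rightarrow\ v\text{ has label }0\ \Rightarrow\ Q(v)<D/8,\\ v\text{ is high}&\ \Rightarrow\ v\text{ has label }1\ \Rightarrow\ Q(v)>7D/8.\end{aligned} \tag{14}$$

If $v$ is low, then $Q(v)\le D/16$, so $v^0$ is low and $v$ has label 0. If $v$ has label 0, then $v^0$ is not high, so $Q(v)<3D/32+D/32=D/8$. The second line follows in the same way from the threshold $29D/32$. In particular, no node receives two labels.

It remains to check the gates.

**Case 1:** a NOR gate. If both inputs have label 0, the average of $Q(u)$ and $Q(v)$ is below $D/8$. So $w$ is high and has label 1. If either input has label 1, the average exceeds $7D/16$, because $Q\ge0$. So $w$ is low and has label 0.

**Case 2:** a PURIFY gate. If $Q(u)\ge D/2$ then $v$ is high, and if $Q(u)\le D/2$ then $w$ is low. So at least one output has a label in $\{0,1\}$. If $u$ has label 0, then $Q(u)<D/8$ and both outputs are low. If $u$ has label 1, then $Q(u)>7D/8$ and both outputs are high. By (14), the outputs then have the required labels.

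The labels are computed from $\hat Q$ alone and solve the circuit. Lemma 5 completes the proof. [Q.E.D.]

## 6 Conclusion and future work

The requirement that exploration vanish is essential to the convergence guarantee for minimax-SARSA. Under persistent exploration the algorithm converges to a region of diameter $D$, and no regular choice of learning rates reduces this in the worst case. This is a worst-case statement, and it does not assert that oscillation occurs in the domains tested by [Banerjee *et al.* 2004].

The failure needs simultaneous moves, together with strategies that are chosen without regard to exploration. In a turn-based game, $F$ is single-valued and non-expansive. In any zero-sum game, the agents can instead solve the matrix $M^\epsilon$ whose cell $(a,o)$ is the expected value of $M$ when they intend $(a,o)$ and then explore. The on-policy value is then $\mathrm{val}\,M^\epsilon$, which is also non-expansive. Both situations fall under the known contraction arguments of [Littman and Szepesvári 1996, Singh *et al.* 2000].

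Two questions remain open. Our games approach $D$ only as the numbers of states and actions grow, and the exact worst case for a fixed size is unknown. We also do not know whether adaptive rates that are allowed to increase can force convergence.
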